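# A short proof of calmness for parametric mathematical programs with geometric constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Lin, and Ye proved that the stationary pair mapping of a parametric program with geometric constraints is calm under a second-order sufficient condition and four further hypotheses. We give a short proof in which one application of Hoffman's bound controls the point and the multiplier together. For twice continuously differentiable data, we need only the second-order condition at the reference pair and polyhedrality of the limiting normal cone mapping. Their calmness theorems for programs with equilibrium constraints follow. We also shorten the proof of their continuity theorems, under the original assumptions.

**Key words.** geometric constraints, equilibrium constraints, stationarity, calmness, Hoffman's bound

**AMS subject classifications.** 49K40, 90C30, 90C31, 90C33

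## 1. Introduction

We are concerned with the family of problems

$$(\mathrm{MPGC}_p)\qquad \min_x\ f(x,p)\quad\text{s.t.}\quad F(x,p)\in\Lambda .$$

Here $f:\mathbb R^{n_1+n_2}\to\mathbb R$ and $F:\mathbb R^{n_1+n_2}\to\mathbb R^l$ are of class $C^2$, and $\Lambda$ is nonempty and closed. Since $\Lambda$ may be nonconvex, the model covers mathematical programs with equilibrium constraints (MPECs).

Let $\mathcal M(x,p)$ be the set of multipliers at $x$, and fix $y^*\in\mathcal M(x^*,p^*)$. The main theorem of Guo, Lin, and Ye [4, Theorem 4.2] is the estimate

$$\|x-x^*\|+\operatorname{dist}(y,\mathcal M(x^*,p^*))\le\kappa\|p-p^*\| \tag{1.1}$$

for all $(x,y,p)$ near $(x^*,y^*,p^*)$ with $y\in\mathcal M(x,p)$. It assumes a second-order sufficient condition, three conditions on $\Lambda$ labeled (A1), (A3), and (A4), and multiplier-stability of an auxiliary quadratic program. It builds on the work of Robinson [13] and Hager and Gowda [5] for convex $\Lambda$.

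The proof in [4] has four stages:

1. A sequential argument shows that $x^*$ is an isolated stationary point of the quadratic program.
2. Robinson's theorem on polyhedral mappings [12] turns this into a bound on $x-x^*$.
3. That bound is transferred to the nonlinear problem.
4. The multiplier is estimated separately, using (A4) and Hoffman's bound [6].

For convex polyhedral problems, estimates like (1.1) have since been characterized by noncriticality of the multiplier; see Izmailov and Solodov [8], Izmailov, Kurennoy, and Solodov [7], and Mordukhovich and Sarabi [11]. The proofs we know again bound the two terms in (1.1) separately, a splitting that Liu and Pan [9] make explicit for conic programs. Benko and Mehlitz [1] study noncriticality beyond the convex case. Gfrerer and Klatte [3] estimate the stationary point alone when $\Lambda$ is a finite union of polyhedra. We have not been able to consult the recent preprint [15] and make no comparison with it.

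Our proof rests on one observation. On a *convex* piece of the normal cone graph through the reference pair, every solution of the linearized system has zero primal part. Hoffman's bound on that piece therefore controls both terms of (1.1) at once. No isolatedness theorem, normalized sequence, or separate multiplier estimate is needed. Multiplier-stability and (A4) are not used, and (A1) turns out to follow from (A3).

The tools are classical. Applying Hoffman's bound piece by piece is Robinson's idea [12], and absorbing the linearization error is standard [5], [2, Section 3I]. Our contribution is the shorter way of combining them.

Section 2 collects definitions and proves Hoffman's bound. Section 3 contains the proof of the main theorem. Section 4, which is independent of section 3, treats the continuity theorems of [4]. Section 5 deals with MPECs.

Norms are Euclidean, $\mathcal B_\delta(w)$ is an open ball, and $\nabla$ denotes the transposed Jacobian. A *polyhedron* is an intersection of finitely many closed half spaces.

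## 2. Preliminaries

### 2.1. Variational analysis

We write $\mathcal T_\Lambda$ for the tangent cone and $\mathcal N_\Lambda$ for the limiting normal cone [14], with $\mathcal N_\Lambda(z)=\emptyset$ for $z\notin\Lambda$. A vector $y$ is a *regular normal* at $z\in\Lambda$ if $y^T(z'-z)\le o(\|z'-z\|)$ for $z'\in\Lambda$. The graph $\operatorname{gph}\mathcal N_\Lambda$ is the closure of the set of such pairs $(z,y)$.

Put $L(x,p;y):=f(x,p)+F(x,p)^Ty$ and

$$\mathcal M(x,p):=\{y\in\mathcal N_\Lambda(F(x,p))\mid\nabla_xL(x,p;y)=0\}.$$

For the reference point $(x^*,p^*)$, abbreviate

$$z^*:=F(x^*,p^*),\qquad A:=\nabla_xF(x^*,p^*)^T,\qquad \mathcal M^*:=\mathcal M(x^*,p^*).$$

**Definition 2.1.** *The* critical cone *is $\mathcal C:=\{d\mid \nabla_xf(x^*,p^*)^Td\le0,\ Ad\in\mathcal T_\Lambda(z^*)\}$. For $y^*\in\mathcal M^*$, the* second-order sufficient condition *(SOSC) at $(x^*,y^*)$ requires $d^T\nabla_x^2L(x^*,p^*;y^*)d>0$ for all $d\in\mathcal C\setminus\{0\}$.*

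We keep the labels of [4] for the conditions on $\Lambda$.

- **(A1)** Whenever $(z^k,y^k)\to(z,y)$ in $\operatorname{gph}\mathcal N_\Lambda$, we have $y^T(z^k-z)\le0\le(y^k)^T(z^k-z)$ for infinitely many $k$.
- **(A2)** Whenever $(z^k,y^k)\to(z,y)$ in $\operatorname{gph}\mathcal N_\Lambda$, we have $y^Tz^k=0\le(y^k)^T(z^k-z)$ for infinitely many $k$.
- **(A3)** The set $\operatorname{gph}\mathcal N_\Lambda$ is a union of finitely many polyhedra, called its *pieces*.

Condition (A2) appears only in section 4. It implies (A1), since it gives $y^Tz=0$ in the limit.

### 2.2. Hoffman's bound

We include the standard proof for completeness.

**Lemma 2.1** (see [6]). *Let $P$ be a polyhedron and $T$ an affine mapping such that $Z:=\{w\in P\mid T(w)=0\}$ is nonempty. Then there is $c>0$ with $\operatorname{dist}(w,Z)\le c\|T(w)\|$ for all $w\in P$.*

*Proof.* Describe $Z$ by inequalities $b_j^Tw\le\beta_j$, namely those defining $P$ together with $\pm T_i(w)\le0$. For $w\in P$, each $b_j^Tw-\beta_j$ is at most $\|T(w)\|$.

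Let $\bar w$ be the projection of $w$ onto $Z$. By the theorems of Farkas and Carathéodory, $w-\bar w=\sum_{j\in J}\lambda_jb_j$ with $\lambda_j\ge0$, where the $b_j$, $j\in J$, are linearly independent and active at $\bar w$. There are finitely many such sets $J$, so $\sum_{j\in J}\lambda_j\le c\|w-\bar w\|$ with $c$ independent of $w$. Hence

$$\|w-\bar w\|^2=\sum_{j\in J}\lambda_j(b_j^Tw-\beta_j)\le c\|w-\bar w\|\,\|T(w)\|.\qquad\square$$

## 3. Calmness of the stationary pair mapping

We begin with the linearized system. Fix $y^*\in\mathcal M^*$, let $Q:=\nabla_x^2L(x^*,p^*;y^*)$, and define the affine mapping

$$T(d,z,y):=\big(z-z^*-Ad,\ \ Qd+A^T(y-y^*)\big).$$

Since $\nabla_xf(x^*,p^*)=-A^Ty^*$, we have

$$A^T(y-y^*)=\nabla_xL(x^*,p^*;y)\qquad\forall y. \tag{3.1}$$

**Lemma 3.1.** *Assume* (A1) *and the SOSC at $(x^*,y^*)$. Let $P\subseteq\operatorname{gph}\mathcal N_\Lambda$ be a convex set containing $(z^*,y^*)$. If $(z,y)\in P$ and $T(d,z,y)=0$, then $d=0$ and $y\in\mathcal M^*$.*

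*Proof.* Put $\eta:=y-y^*$. By convexity, $(z^*+tAd,\ y^*+t\eta)\in\operatorname{gph}\mathcal N_\Lambda$ for $t\in[0,1]$. Thus $Ad\in\mathcal T_\Lambda(z^*)$, and (A1) gives

$$(y^*)^TAd\le0\le(y^*+t\eta)^TAd$$

for arbitrarily small $t>0$. Letting $t\downarrow0$ yields $(y^*)^TAd=0$, and then $\eta^TAd\ge0$. The first relation shows that $d\in\mathcal C$. The second shows that $d^TQd=-\eta^TAd\le0$.

By the SOSC, $d=0$. Hence $z=z^*$ and $A^T\eta=0$, so $y\in\mathcal M^*$ by (3.1). $\square$

The following theorem contains [4, Theorem 4.2], whose assumptions include those listed here.

**Theorem 3.1.** *Let $y^*\in\mathcal M^*$. Assume* (A1), (A3), *and the SOSC at $(x^*,y^*)$. Then there are $\delta,\kappa>0$ such that* (1.1) *holds whenever $(x,y,p)\in\mathcal B_\delta(x^*,y^*,p^*)$ and $y\in\mathcal M(x,p)$.*

*Proof.* Let $P_1,\dots,P_N$ be the pieces containing $(z^*,y^*)$. The other pieces are closed, so for small $\delta$ every triple in the statement satisfies $(F(x,p),y)\in\bigcup_iP_i$.

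Apply Lemma 2.1 to $T$ on $\mathbb R^{n_1}\times P_i$. The zero set contains $(0,z^*,y^*)$, and by Lemma 3.1 it lies in $\{0\}\times\mathbb R^l\times\mathcal M^*$. Hence there is $c>0$ such that

$$\|d\|+\operatorname{dist}(y,\mathcal M^*)\le c\|T(d,z,y)\|\qquad\forall d,\ \ \forall(z,y)\in\textstyle\bigcup_iP_i. \tag{3.2}$$

If $y\in\mathcal M(x,p)$, then (3.1) shows that $T(x-x^*,F(x,p),y)$ equals

$$R(x,y,p):=\begin{pmatrix}F(x,p)-z^*-A(x-x^*)\\ Q(x-x^*)+\nabla_xL(x^*,p^*;y)-\nabla_xL(x,p;y)\end{pmatrix}.$$

The mapping $R$ is $C^1$, with $R(x^*,y,p^*)=0$ for all $y$ and $\nabla_xR(x^*,y^*,p^*)=0$. Shrink $\delta$ so that $\|\nabla_xR\|\le1/(2c)$ and $\|\nabla_pR\|\le K$ on $\mathcal B_\delta(x^*,y^*,p^*)$, for some $K>0$. Combining (3.2) with the mean value inequality on the segment from $(x^*,y,p^*)$ to $(x,y,p)$, we obtain

$$\|x-x^*\|+\operatorname{dist}(y,\mathcal M^*)\le c\|R(x,y,p)\|\le\tfrac12\|x-x^*\|+cK\|p-p^*\|.$$

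This gives (1.1) with $\kappa=2cK$. $\square$

This completes the proof of the theorem of [4]. The next result removes one more hypothesis. It uses the familiar fact that a finite union of polyhedra is locally a cone.

**Proposition 3.1.** (A3) *implies* (A1). *Thus Theorem* 3.1 *holds under* (A3) *and the SOSC alone.*

*Proof.* Let $(z^k,y^k)\to(z,y)$ in $\operatorname{gph}\mathcal N_\Lambda$. The set $\Lambda$ is the projection of this graph, so it is a finite union of polyhedra $\Lambda_i$. Take an open ball $U$ around $z$ that misses every $\Lambda_i$ not containing $z$, and on which all defining inequalities that are strict at $z$ remain strict.

If $z'\in\Lambda_i\cap U$, then every inequality of $\Lambda_i$ active at $z'$ is active at $z$. So $z'+s(z'-z)\in\Lambda_i$ for small $|s|$, and every regular normal to $\Lambda$ at $z'$ is orthogonal to $z'-z$. Taking limits gives

$$(y')^T(z'-z)=0\qquad\forall z'\in U,\ \ \forall y'\in\mathcal N_\Lambda(z').$$

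For large $k$, we have $z^k\in U$, and some piece contains both $(z^k,y^k)$ and $(z,y)$. Applying the last identity along the segment between them gives $(y+t(y^k-y))^T(z^k-z)=0$ for $t\in(0,1]$. The choices $t=1$ and $t\downarrow0$ yield (A1). $\square$

## 4. Continuity of the solution mappings

In this section (A3) is not assumed. Let $\mathcal X(p)$ be the feasible set, $\mathcal O(p)$ the set of local minimizers, and $\mathcal S(p):=\{x\mid\mathcal M(x,p)\ne\emptyset\}$ the set of stationary points. We use two conditions at a feasible point $x^*$.

- The *no nonzero abnormal multiplier constraint qualification* (NNAMCQ): $A^Ty=0$ and $y\in\mathcal N_\Lambda(z^*)$ imply $y=0$.
- *Second-order growth*: for some $\alpha>0$, we have $f(x,p^*)\ge f(x^*,p^*)+\alpha\|x-x^*\|^2$ for all $x\in\mathcal X(p^*)$ near $x^*$.

We also use the standard fact that a local minimizer satisfying the NNAMCQ is stationary [14, Theorems 6.12 and 6.14].

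The next theorem is [4, Theorems 3.5 and 3.6]. Step 1 condenses the isolatedness argument of [4]. Step 2 is a penalty argument in the style of McShane [10]. It replaces the uniform error bound [4, Lemma 3.1], whose original proof was questioned and replaced in [3, Theorem 2].

**Theorem 4.1.** *Let $x^*\in\mathcal S(p^*)$ satisfy the NNAMCQ and second-order growth. Assume either* (A2), *or* (A1) *together with the SOSC at $(x^*,y)$ for every $y\in\mathcal M^*$. Then there is an open ball $B$ around $x^*$ such that $\mathcal S(p^*)\cap B=\{x^*\}$,*

$$\emptyset\ne\mathcal O(p)\cap B\subseteq\mathcal S(p)\cap B\quad\text{for all $p$ near }p^*,$$

*and $\sup\{\|x-x^*\|\mid x\in\mathcal S(p)\cap B\}\to0$ as $p\to p^*$. In particular, $\mathcal O\cap B$ and $\mathcal S\cap B$ are upper and lower semicontinuous at $p^*$.*

*Proof.* By the NNAMCQ, closedness of $\operatorname{gph}\mathcal N_\Lambda$, and compactness of the unit sphere, there is $\gamma>0$ such that

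$$\|\nabla_xF(x,p)y\|\ge\gamma\|y\|\quad\text{for }y\in\mathcal N_\Lambda(z)\text{ and }(x,p,z)\text{ near }(x^*,p^*,z^*). \tag{4.1}$$

Hence, near $(x^*,p^*)$, multipliers are uniformly bounded and local minimizers are stationary.

*Step 1: stationary points.* Suppose that $x^k\in\mathcal S(p^*)\setminus\{x^*\}$ and $x^k\to x^*$. Put $t_k:=\|x^k-x^*\|$ and $z^k:=F(x^k,p^*)$, and pick $y^k\in\mathcal M(x^k,p^*)$. Along a subsequence, $y^k\to y\in\mathcal M^*$, $(x^k-x^*)/t_k\to d\neq0$, and the relations in (A1) or (A2) hold. In both cases,

$$y^T(z^k-z^*)\le0\le(y^k)^T(z^k-z^*).$$

Dividing by $t_k$ and passing to the limit gives $y^TAd=0$. Also $Ad\in\mathcal T_\Lambda(z^*)$, so $d\in\mathcal C$.

Let $q:=d^T\nabla_x^2L(x^*,p^*;y)d$. We have $z^k-z^*=\nabla_xF(x^k,p^*)^T(x^k-x^*)+O(t_k^2)$, and therefore

$$0\le(y^k-y)^T(z^k-z^*)=-\nabla_xL(x^k,p^*;y)^T(x^k-x^*)+o(t_k^2)=-qt_k^2+o(t_k^2).$$

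Thus $q\le0$, which contradicts the SOSC if that is assumed. Under (A2), we have $y^Tz^k=y^Tz^*=0$. Expanding $L(\cdot,p^*;y)$ then gives $f(x^k,p^*)-f(x^*,p^*)=\frac12qt_k^2+o(t_k^2)$, which contradicts growth.

So we can choose $B$ with $\mathcal S(p^*)\cap\bar B=\{x^*\}$, such that growth holds on $\bar B$ and (4.1) applies to $x\in\bar B$, $z=F(x,p)$, and $p$ near $p^*$. Multipliers are bounded and $\operatorname{gph}\mathcal N_\Lambda$ is closed. Hence, as $p\to p^*$, every cluster point of points of $\mathcal S(p)\cap B$ lies in $\mathcal S(p^*)\cap\bar B=\{x^*\}$.

*Step 2: existence of minimizers.* Let $x_p$ minimize $\operatorname{dist}(F(x,p),\Lambda)+\|x-x^*\|^2$ over $\mathbb R^{n_1}$, and let $z_p$ be a point of $\Lambda$ nearest to $F(x_p,p)$. The minimum is at most $\|F(x^*,p)-z^*\|$, so $(x_p,z_p)\to(x^*,z^*)$ as $p\to p^*$.

Suppose $F(x_p,p)\ne z_p$. The unit vector $y_p$ along $F(x_p,p)-z_p$ lies in $\mathcal N_\Lambda(z_p)$. Since $x_p$ also minimizes $\|F(x,p)-z_p\|+\|x-x^*\|^2$, we get $\nabla_xF(x_p,p)y_p=-2(x_p-x^*)$. For $p$ near $p^*$ this contradicts (4.1), so $x_p\in\mathcal X(p)$.

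Now let $\hat x_p$ minimize $f(\cdot,p)$ over $\mathcal X(p)\cap\bar B$. Since $f(\hat x_p,p)\le f(x_p,p)\to f(x^*,p^*)$, growth forces every cluster point of $\hat x_p$ to be $x^*$. Thus $\hat x_p\in\mathcal O(p)\cap B$ for $p$ near $p^*$. $\square$

## 5. Applications to MPECs

Let $g,h,G,H$ be $C^2$ mappings of $(x,p)$, and consider the constraints

$$g\le0,\qquad h=0,\qquad 0\le G\perp H\ge0 .$$

As in [4], take $F:=(g,h,-G_1,-H_1,\dots,-G_m,-H_m)$ and $\Lambda:=\mathbb R_-^{m_1}\times\{0\}^{m_2}\times C^m$, where $C:=\{(a,b)\mid a,b\le0,\ ab=0\}$. Write $y=(\lambda,\mu,u_1,v_1,\dots,u_m,v_m)$.

In coordinates $(a,b,u,v)$, the graph of $\mathcal N_C$ is

$$\{a=v=0,\ b\le0\}\ \cup\ \{b=u=0,\ a\le0\}\ \cup\ \{a=b=0,\ u\ge0,\ v\ge0\}. \tag{5.1}$$

The normal cone graphs of $\mathbb R_-$ and $\{0\}$ are also finite unions of polyhedra. The normal cone to a product is the product of the normal cones [14, Proposition 6.41], so (A3) holds.

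The elements of $\mathcal M(x,p)$ are the *M-multipliers*. The *S-multipliers* form the subset $\mathcal M_S(x,p)$ on which $u_i,v_i\ge0$ whenever $G_i(x,p)=H_i(x,p)=0$. The M-SOSC and S-SOSC of [4] are the SOSC at a multiplier of the corresponding type. Proposition 3.1 therefore gives [4, Theorem 5.5].

**Theorem 5.1.** *If the SOSC holds at an M-multiplier $y^*\in\mathcal M^*$, then* (1.1) *holds for some $\kappa>0$ and all $(x,y,p)$ near $(x^*,y^*,p^*)$ with $y\in\mathcal M(x,p)$.*

The result for S-multipliers [4, Theorem 5.6] is now a direct consequence.

**Theorem 5.2.** *Let the SOSC hold at $y^*\in\mathcal M_S(x^*,p^*)$. Suppose that $(u_i^*,v_i^*)\ne(0,0)$ whenever $G_i(x^*,p^*)=H_i(x^*,p^*)=0$. Then, for some $\kappa>0$,*

$$\|x-x^*\|+\operatorname{dist}(y,\mathcal M_S(x^*,p^*))\le\kappa\|p-p^*\|$$

*for all $(x,y,p)$ near $(x^*,y^*,p^*)$ with $y\in\mathcal M(x,p)$, and in particular for those with $y\in\mathcal M_S(x,p)$.*

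*Proof.* For each index $i$ in the hypothesis, one of $u_i^*,v_i^*$ is positive. These components stay positive on some ball $\mathcal B_\rho(y^*)$. For a point of $\mathcal M^*$ in this ball, (5.1) forces the other component of each pair to be nonnegative. Thus $\mathcal M^*\cap\mathcal B_\rho(y^*)\subseteq\mathcal M_S(x^*,p^*)$.

If $\|y-y^*\|<\rho/2$, then a point of $\mathcal M^*$ nearest to $y$ lies in $\mathcal B_\rho(y^*)$. Hence $\operatorname{dist}(y,\mathcal M_S(x^*,p^*))=\operatorname{dist}(y,\mathcal M^*)$, and Theorem 5.1 applies. $\square$

## 6. Concluding remarks

The SOSC enters Theorem 3.1 only through Lemma 3.1. Under (A3), estimate (1.1) therefore holds whenever the linearized system forces $d=0$ on every piece through $(z^*,y^*)$. This is the form that noncriticality [8, 11] takes in the present setting.

As in [4], the calmness theorems use no constraint qualification and do not assert that perturbed stationary pairs exist. Existence of perturbed stationary points is provided by Theorem 4.1, under its own assumptions.

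## References

[1] M. Benko and P. Mehlitz, *Isolated calmness of perturbation mappings and superlinear convergence of Newton-type methods*, J. Optim. Theory Appl., 203 (2024).

[2] A. L. Dontchev and R. T. Rockafellar, *Implicit Functions and Solution Mappings*, 2nd ed., Springer, New York, 2014.

[3] H. Gfrerer and D. Klatte, *Lipschitz and Hölder stability of optimization problems and generalized equations*, Math. Program., 158 (2016), pp. 35–75.

[4] L. Guo, G.-H. Lin, and J. J. Ye, *Stability analysis for parametric mathematical programs with geometric constraints and its applications*, SIAM J. Optim., 22 (2012), pp. 1151–1176.

[5] W. W. Hager and M. S. Gowda, *Stability in the presence of degeneracy and error estimation*, Math. Program., 85 (1999), pp. 181–192.

[6] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Research Nat. Bur. Standards, 49 (1952), pp. 263–265.

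[7] A. F. Izmailov, A. S. Kurennoy, and M. V. Solodov, *A note on upper Lipschitz stability, error bounds, and critical multipliers for Lipschitz-continuous KKT systems*, Math. Program., 142 (2013), pp. 591–604.

[8] A. F. Izmailov and M. V. Solodov, *Stabilized SQP revisited*, Math. Program., 133 (2012), pp. 93–120.

[9] Y. Liu and S. Pan, *Strong calmness of perturbed KKT system for a class of conic programming with degenerate solutions*, Optimization, 68 (2019), pp. 1131–1156.

[10] E. J. McShane, *The Lagrange multiplier rule*, Amer. Math. Monthly, 80 (1973), pp. 922–925.

[11] B. S. Mordukhovich and M. E. Sarabi, *Critical multipliers in variational systems via second-order generalized differentiation*, Math. Program., 169 (2018), pp. 605–648.

[12] S. M. Robinson, *Some continuity properties of polyhedral multifunctions*, Math. Program. Stud., 14 (1981), pp. 206–214.

[13] S. M. Robinson, *Generalized equations and their solutions, part II: Applications to nonlinear programming*, Math. Program. Stud., 19 (1982), pp. 200–221.

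[14] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[15] *On error bounds and noncritical Lagrange multipliers*, preprint, arXiv:2610.11491, 2026.
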